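# Sparse linear discriminant analysis that is never worse than Fisher's rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized linear discriminant analysis (LDA) can be far more accurate than Fisher's rule when the Bayes direction vector is sparse, and less accurate when it is not. We ask whether the gain can be had without any loss. For two balanced normal classes with unknown means and covariance, we prove that it can whenever the dimension $p$ diverges, however slowly, with $p/n$ bounded away from one. From any sparse estimator we construct a rule with two properties. For all large $n$, its misclassification error is strictly below that of Fisher's rule at every parameter with distinct means. Over a prescribed range of class separations and locations, it equals the sparse rule with probability tending to one wherever that rule has the better rate. Thus the oracle property is compatible with exact domination. This is impossible when $p$ is bounded, and for translation invariant rules in any dimension. A similar result holds for arbitrary classifiers.

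**Keywords:** high-dimensional LDA, oracle property, domination, Stein effect, moderately clipped LASSO

## 1. Introduction

Linear discriminant analysis (LDA) estimates a direction vector with $p$ entries from $n$ observations (Fisher, 1936). Its error exceeds the Bayes error by an amount of order $p/n$, so it deteriorates when the model is high-dimensional (Bickel and Levina, 2004; Wang and Jiang, 2018). Sparsity is the usual remedy. Mai *et al.* (2012) applied the LASSO to the least square form of LDA, Kolar and Liu (2015) sharpened the conditions for variable selection, and Cai and Zhang (2019) obtained minimax rates. These results describe the gain on sparse models, but they do not exclude a loss on the others.

Chang *et al.* (2021) sought a rule that selects variables without giving up prediction accuracy. Appealing to the Stein effect, they used the moderately clipped LASSO (MCL) of Kwon *et al.* (2015), which selects like the minimax concave penalty (MCP) and shrinks like the LASSO, and they proved an oracle property. For normal means under squared error, selection is indeed compatible with domination of the usual estimator (Zhou and Hwang, 2005). Classification is different. Rescaling the direction vector changes no decision, and Fisher's rule has strong optimality properties (Das Gupta, 1965; Kiefer and Schwartz, 1965). These imply that a translation invariant rule which improves on it at one parameter is worse at another. This applies to LASSO, MCP and MCL with their usual tuning.

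In this paper, we prove that the loss can nevertheless be removed entirely. Any sparse rule can be modified so that it dominates Fisher's rule over the whole parameter space, with no remainder term and no condition on the covariance matrix. Where the sparse rule has the better rate, within a prescribed range of separations and locations, the modification has vanishing probability. The oracle property is therefore retained. The only requirement on $p$, apart from staying below a fixed fraction of $n$, is $p\to\infty$, and this requirement is necessary. When $p/n$ has a positive limit, the dominating rule reaches the Bayes error on sparse models, whereas Fisher's rule stays a fixed distance above it. We know of no earlier classifier that combines adaptation to sparsity with domination in misclassification error.

The construction has three parts. A classical $F$ test accepts the sparse direction only when it is very likely to be the better one. It uses the fact that a squared distance can be estimated more precisely than the vector itself (Li, 1989). Shrinkage toward sparse subspaces, in the spirit of George (1986), reduces the cost of wrong acceptances below every power of $n$. The remaining cost is covered by a James and Stein (1961) type correction of the midpoint of the classes, which recalls the ancillarity paradox of Brown (1990). The main technical step is to show that this correction gains a polynomial amount.

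Section 2 gives the model and the two obstacles to domination. Section 3 defines the rule and states the results. Section 4 illustrates the size of the gain, and Section 5 concludes. All proofs are in the Appendix.

## 2. Linear discriminant analysis and domination

### 2.1. Linear discriminant analysis and least square estimation

Let $n$ be even. The training sample consists of independent $x_i\sim N_p(\mu+y_i\theta/2,\Sigma)$, $i\le n$, where half of the labels $y_i$ are $1$ and half are $-1$. A new observation $X\sim N_p(\mu+Y\theta/2,\Sigma)$ has label $Y=\pm1$ with equal probabilities. The parameter $(\mu,\theta,\Sigma)$ is unknown, and $\Sigma$ is positive definite. Put
$$\beta^{\rm Bayes}=\Sigma^{-1}\theta,\qquad \Delta^2=\theta^T\Sigma^{-1}\theta,\qquad M^2=\mu^T\Sigma^{-1}\mu .$$
The Bayes error is $R_B=\Phi(-\Delta/2)$.

A rule $\phi\in[-1,1]$ is a function of the training sample and $X$. It predicts the label $1$ with probability $(1+\phi)/2$, so its misclassification error is
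$$R(\phi)=\{1-E(Y\phi)\}/2 .$$
A mixture of rules is carried out by drawing one of them before $X$ is seen. A rule is *symmetric* if it changes sign when the two training classes are exchanged.

Let $\bar x$ be the training mean, $\hat\theta$ the difference of the class means and $\hat\Sigma$ the pooled covariance matrix. For a direction $\beta$, let
$$\phi_\beta={\rm sign}\{\beta^T(X-\bar x)\},$$
and let $\mathcal E(\beta)$ be its error given the training sample, minus $R_B$. Fisher's rule is $\phi^F=\phi_{\hat\beta}$ with $\hat\beta=\hat\Sigma^{-1}\hat\theta$. We say that $\phi$ *dominates* $\phi^F$ if
$$R(\phi)<R(\phi^F)\quad\text{for all }\mu,\text{ all }\theta\ne0\text{ and all }\Sigma .$$
At $\theta=0$ every rule has error $1/2$.

Put $U=\sqrt n\,\hat\theta/2$ and $S=(n-2)\hat\Sigma$, and define
$$Q=U^TS^{-1}U,\qquad Q_\beta=\frac{(\beta^TU)^2}{\beta^TS\beta},\qquad F_\beta=\frac{Q-Q_\beta}{1+Q_\beta}.$$
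Up to a constant, $F_\beta$ is the $F$ statistic comparing the regression of $y_i$ on $\beta^Tx_i$ with the regression on all $p$ variables.

### 2.2. Two obstacles to domination

The first obstacle is the Hodges phenomenon, in the form given for regression by Leeb and Pötscher (2008).

**Proposition 1.** *Fix $p$ and a parameter with $\theta\neq0$ and $\beta_p^{\rm Bayes}=0$. Suppose that, at this parameter, $\phi$ omits the $p$th variable with probability tending to one. Then the supremum of $\{R(\phi)-R_B\}/\{R(\phi^F)-R_B\}$ over parameters with $\theta\ne0$ tends to infinity.*

The second follows from the prior of Kiefer and Schwartz (1965). A rule is *translation invariant* if it is unchanged when one vector is added to all $n+1$ observations.

**Proposition 2.** *Let $p\le n-2$, and suppose that $R(\phi)\le R(\phi^F)$ at every parameter. If $\phi$ is translation invariant, then $\phi=\phi^F$ almost everywhere. In general, $\inf_\mu\{R(\phi^F)-R(\phi)\}=0$ for each $(\theta,\Sigma)$.*

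Hence a dominating rule with the oracle property requires $p\to\infty$, and its gain cannot be uniform over all locations $\mu$.

## 3. Penalized LDA that dominates Fisher's rule

### 3.1. Definition

Let $\tilde\beta$ be any estimator of the direction, for example LASSO, MCP or MCL with data-driven tuning. Choose a bound $\kappa\ge1$ on the model size and a constant $D\ge1$. Domination will hold everywhere, and the performance of $\tilde\beta$ will be retained on
$$\Theta_D=\{1/D\le\Delta\le D,\ M\le n^D\}.$$

We first define a weight $\varpi$ that fades out away from $\Theta_D$. Let $\hat\Delta^2=4\{(n-p)Q-p\}_+/n$ and
$$\Xi=\{|\log\hat\Delta^2|-\log(4D^2)\}_++\{\log(\bar x^TS^{-1}\bar x)-2D\log n\}_+,\qquad \varpi=e^{-\Xi\log^2n}I(\Xi\le1).$$

The main component is a pretest. For a small constant $\eta$, fixed in Lemma 3, let
$$\mathcal T=\Big\{|{\rm supp}(\tilde\beta)|\le\kappa,\ \ \tilde\beta^TU>0,\ \ F_{\tilde\beta}\le\frac p{n-p}+\eta\frac pn\Big\},$$
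$$\phi^T=\phi^F+\varpi I(\mathcal T)(\phi_{\tilde\beta}-\phi^F). \tag{3.1}$$

The second component shrinks toward a random submodel. Let $A$ range over the $N$ nonempty sets of at most $\kappa$ variables, and let $\hat\beta^A$ be Fisher's direction computed from the variables in $A$. Put
$$\lambda_A=\Big\{1+\frac np(\hat\beta-\hat\beta^A)^T\hat\Sigma(\hat\beta-\hat\beta^A)\Big\}^{-\sqrt p},\qquad \check\beta^A=\hat\beta-\lambda_A(\hat\beta-\hat\beta^A),$$
$$\phi^J=\phi^F+\frac\varpi N\sum_A(\phi_{\check\beta^A}-\phi^F). \tag{3.2}$$

The third component $\phi^S$ corrects the midpoint and is defined in (A.12). With $\pi_n=e^{-\sqrt p}I(p\le\log^2n)$, the proposed rule is
$$\phi^*=(1-n^{-2})\{(1-\pi_n)\phi^T+\pi_n\phi^J\}+n^{-2}\phi^S. \tag{3.3}$$

### 3.2. Asymptotic properties

We use the following conditions, none of which concerns the unknown parameter.

(C1) $p\to\infty$ and $p\le\rho_0n$ for a constant $\rho_0<1$.

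(C2) $\kappa=o(p)$.

(C3) $\tilde\beta$ changes sign when the two training classes are exchanged.

**Remark 1.** Condition (C2) gives $N\le(ep/\kappa)^\kappa=e^{o(p)}$. Condition (C3) can always be arranged by naming the classes so that $\hat\theta_1>0$ while $\tilde\beta$ is computed.

Below, $c$ and $C$ are positive constants that depend only on $\rho_0$ and $D$ and may change between lines. A quantity is *negligible* if it is $o(n^{-j})$ for every $j$, uniformly over the parameters considered. The four lemmas assume (C1)–(C3) and hold for all sufficiently large $n$.

The first lemma supplies a margin over Fisher's rule. Its size is essential, since a strict inequality alone could not cover the losses of the other components.

**Lemma 1.** *At every parameter,*
$$R(\phi^F)-R(\phi^S)\ \ge\ \frac{\Delta^2}{1+M^2}\,n^{-C(1+\Delta^2)}.$$

This margin turns approximate domination on $\Theta_{4D}$ into exact domination everywhere.

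**Lemma 2.** *Let $\phi$ be symmetric and equal to $\phi^F$ when $\varpi=0$. If $\{R(\phi)-R(\phi^F)\}_+$ is negligible on $\Theta_{4D}$, then $(1-n^{-2})\phi+n^{-2}\phi^S$ dominates $\phi^F$.*

Next let
$$d_A^2=\Delta^2-\theta_A^T\Sigma_{AA}^{-1}\theta_A,\qquad \mathcal T_A=\mathcal T\cap\{\varpi>0,\ {\rm supp}(\tilde\beta)=A\}.$$

**Lemma 3.** *There are $\eta,\eta_0>0$, depending only on $\rho_0$ and $D$, with the following properties.*

*(i) On $\Theta_{4D}$, for every $A$,*
$$E\big[I(\mathcal T_A)\{\mathcal E(\tilde\beta)-\mathcal E(\hat\beta)\}_+\big]\le\frac Cn\,e^{-c(p+nd_A^2)}.$$

*(ii) Let $\mathcal G=\{|{\rm supp}(\tilde\beta)|\le\kappa,\ \mathcal E(\tilde\beta)\le\eta_0p/n\}$. On $\Theta_D$,*
$$P\big(\mathcal G\cap\{\varpi I(\mathcal T)<1\}\big)\le Ce^{-cp}.$$

When $p$ grows slowly, the bound in (i) is not negligible. The second component compensates for it.

**Lemma 4.** *Let $p\le\log^2n$. For each parameter in $\Theta_{4D}$ there is a number $\varpi^*\ge0$ such that $E(\varpi-2\varpi^*)_+$ is negligible and, up to a negligible term,*
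$$R(\phi^F)-R(\phi^J)\ \ge\ \frac{c\,\varpi^*}{nN}\sum_A\Big(C+\frac{nd_A^2}p\Big)^{-\sqrt p}.$$

We now state the main result.

**Theorem 1.** *Under (C1)–(C3), there is an $n_0$, depending neither on the parameter nor on $\tilde\beta$, such that the following hold for $n\ge n_0$.*

*(i) $R(\phi^*)<R(\phi^F)$ for all $\mu$, all $\theta\ne0$ and all $\Sigma$.*

*(ii) Let $\delta_n=P(\mathcal G^c)+e^{-\sqrt p}+n^{-2}$. On $\Theta_D$, the rule drawn by $\phi^*$ is $\phi_{\tilde\beta}$ with probability at least $1-C\delta_n$, and*
$$R(\phi^*)\le R(\phi_{\tilde\beta})+C\delta_n\,p/n .$$

**Remark 2.** If $\tilde\beta$ always has at most $\kappa$ nonzero entries, then (ii) and Markov's inequality give
$$R(\phi^*)-R_B\le C\{R(\phi_{\tilde\beta})-R_B\}+o(1/n)\quad\text{uniformly on }\Theta_D .$$
So $\phi^*$ inherits the rate of convergence of the sparse rule.

To recover the oracle property, let $\mathcal A={\rm supp}(\beta^{\rm Bayes})$, $q=|\mathcal A|$ and $\hat\Omega=(S+UU^T)/n$. The oracle LASSO minimizes $\beta^T\hat\Omega\beta/2-\hat\theta^T\beta+\gamma\|\beta\|_1$ over vectors supported on $\mathcal A$. Chang *et al.* (2021) give conditions under which MCL equals it with probability tending to one. The case $\gamma=0$ corresponds to MCP.

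**Corollary 1.** *Assume (C1)–(C3). Consider parameters in $\Theta_D$ with $q\le\kappa$, $q(1+n\gamma^2)=o(p)$ and $\lambda_{\min}(\Sigma_{\mathcal{AA}})$ bounded away from zero. If $\tilde\beta$ equals the oracle LASSO with probability tending to one, then the dominating rule $\phi^*$ is the oracle LASSO rule with probability tending to one. Its conditional excess error is $O_P(q/n+q\gamma^2)$.*

**Remark 3.** By Proposition 1, the condition $p\to\infty$ cannot be removed. By Proposition 2, some restriction on $M$ is needed in (ii). Part (i) has no such restriction.

Sparsity and linearity are unnecessary if one only wants to retain the limiting error.

**Theorem 2.** *Assume (C1) and fix $\epsilon>0$. Let $\psi$ be any symmetric rule that leaves the last $\lceil\sqrt n\rceil$ observations of each class unused. For all sufficiently large $n$, there is a rule that dominates $\phi^F$ and has error at most $R(\psi)+\epsilon$ on $\Theta_D$.*

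## 4. Numerical illustration

On $\Theta_D$, the error of Fisher's rule is $\ell_n(\Delta)+o(1)$, where
$$\ell_n(\Delta)=\Phi\Big(-\frac{\Delta^2\sqrt{1-p/n}}{2\sqrt{\Delta^2+4p/n}}\Big). \tag{4.1}$$
This formula is classical; see Wang and Jiang (2018). Table 1 evaluates it at the Bayes error $0.2$ used by Chang *et al.* (2021). The entries are limits, not simulation results.

Table 1: Limiting misclassification errors on the sparse models of Corollary 1

| $\lim p/n$ | 0.10 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|
| Fisher's rule | 0.227 | 0.324 | 0.385 | 0.430 |
| Dominating rule $\phi^*$ | 0.200 | 0.200 | 0.200 | 0.200 |

## 5. Concluding remarks

We showed that variable selection in LDA need not cost any prediction accuracy relative to Fisher's rule, and that a diverging dimension is exactly what makes this possible. Shrinkage of the direction vector alone cannot achieve it, because the rule must also depend on the location of the data.

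The results have limits. They concern balanced classes and the overall error, not the two class errors separately. When $p>n$, Fisher's rule is undefined, and the results apply after screening to at most $\rho_0n$ variables on separate observations. The components $\phi^T$ and $\phi^J$ are easy to compute, but $\phi^S$ is a theoretical construction and we have not optimized $n_0$. Whether a rule that is always linear in $X$ can satisfy Theorem 1 remains open.

## Appendix

We repeatedly use the following bounds for a noncentral variable $Z\sim\chi^2_m(\nu)$ (Birgé, 2001). Each of the events
$$Z\le m+\nu-2\sqrt{(m+2\nu)x},\qquad Z\ge m+\nu+2\sqrt{(m+2\nu)x}+2x \tag{A.1}$$
has probability at most $e^{-x}$. We also use $Q\sim\chi^2_p(n\Delta^2/4)/\chi^2_{n-p-1}$, and $z^TS^{-1}z\sim z^T\Sigma^{-1}z/\chi^2_{n-p-1}$ for $z$ independent of $S$.

### A.1. The pretest and the shrinkage toward submodels

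In this part we change coordinates so that $\Sigma=I$, and we assume $1/(4D)\le\Delta\le4D$. The directions supported on $A$ then form a subspace $L_A$ at distance $d_A$ from $\theta$.

For $e=\beta/\|\beta\|$, the conditional error of $\phi_\beta$ is $\frac12\sum_\pm\Phi\{-e^T\theta/2\pm e^T(\bar x-\mu)\}$. It is at least $\min\{\Phi(-e^T\theta/2),1/2\}$ and is even in $e^T(\bar x-\mu)$. Hence
$$c\|e-\theta/\Delta\|^2\le\mathcal E(\beta)\le C\|e-\theta/\Delta\|^2+C\{e^T(\bar x-\mu)\}^2. \tag{A.2}$$

For a subspace $L$, let a subscript $L$ denote components in $L$. Put $\hat\beta^L=\hat\Sigma_L^{-1}\hat\theta_L$, $Q_L=\max_{\beta\in L}Q_\beta$ and $F_L=(Q-Q_L)/(1+Q_L)$. For $\dim L\le x\le cn$, standard bounds for Gaussian matrices give, with probability at least $1-Ce^{-x}$,
$$\|\hat\Sigma_L-I\|+\|\hat\theta_L-\theta_L\|+\|\bar x_L-\mu_L\|\le C\sqrt{x/n}\le1/2. \tag{A.3}$$

Let $d$ be the distance from $\theta$ to $L$. By the distribution theory of the test for additional information (Rao, 1973), given $(U_L,S_L)$,
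$$F_L\sim\frac{\chi^2_{p-\dim L}(\nu)}{\chi^2_{n-p-1}},\qquad \nu=\frac{nd^2}{4(1+Q_L)}, \tag{A.4}$$
with independent numerator and denominator. Finally, for $\beta\in L$,
$$\min_t\,(t\beta-\hat\beta^L)^T\hat\Sigma(t\beta-\hat\beta^L)=\frac{4(n-2)}n(Q_L-Q_\beta),\qquad F_\beta-F_L=\frac{(1+Q)(Q_L-Q_\beta)}{(1+Q_L)(1+Q_\beta)}, \tag{A.5}$$
and the minimizing $t$ has the sign of $\beta^TU$.

**Lemma 5.** *Let $p\le\rho_0n$.*

*(i) For a constant $c_1>0$, $P\{\mathcal E(\hat\beta)<c_1p/n\}\le Ce^{-cp}$.*

*(ii) For $x\ge p$, $P\{\mathcal E(\hat\beta)>Cx/n\}\le Ce^{-x}$.*

*(iii) For fixed $\epsilon>0$, $P\{|R_B+\mathcal E(\hat\beta)-\ell_n(\Delta)|>\epsilon\}$ is negligible.*

**Proof of Lemma 5:** Given $U$, take its direction as the first axis. Then $\hat\beta$ is a positive multiple of $(1,-S_{22}^{-1}S_{21})$. The second block is spherically symmetric with squared norm distributed as $\chi^2_{p-1}/\chi^2_{n-p}$. Thus
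$$e=\hat\beta/\|\hat\beta\|=\sqrt{1-\|w\|^2}\;\hat\theta/\|\hat\theta\|+w,$$
where $w\perp\hat\theta$ is distributed as $p-1$ coordinates of a uniform unit vector in $\mathbb R^{n-1}$. Also $e^T(\bar x-\mu)\sim N(0,1/n)$.

The part of $w$ orthogonal to both $\theta$ and $\hat\theta$ has squared norm at least $p/(4n)$ with probability $1-Ce^{-cp}$. With (A.2), this gives (i). Part (ii) follows from (A.1), (A.2) and $\|e-\theta/\Delta\|\le2\|w\|+2\|\hat\theta-\theta\|/\Delta$.

For (iii), the variables $\|w\|^2$, $w^T\theta$, $\hat\theta^T\theta$ and $\|\hat\theta\|^2$ concentrate at $p/n$, $0$, $\Delta^2$ and $\Delta^2+4p/n$. Fixed deviations have probability exponentially small in $n$. □

**Proof of Lemma 3:** (i) Let $L=L_A$ and $\kappa\le x\le cn$. When $\varpi>0$ we have $Q_L\le Q\le C$, so $\nu\ge cnd_A^2$ in (A.4). Apply (A.1), using $2\sqrt{2\nu x}\le\nu/2+4x$. Outside an event of probability $Ce^{-x}$, (A.3) holds and $\varpi>0$ implies
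$$F_L\ge\frac p{n-p}+cd_A^2-C\frac{\sqrt{px}+x}n .$$
On $\mathcal T_A$, the second identity in (A.5) then gives
$$d_A^2+Q_L-Q_{\tilde\beta}\le Cy,\qquad y=(\eta p+\sqrt{px}+x)/n .$$
By the first identity and (A.3), a positive multiple of $\tilde\beta$ lies within $C\sqrt y$ of $\theta$. So (A.2) gives $\mathcal E(\tilde\beta)\le C_1y$, where $C_1$ does not depend on $\eta$.

Set $\eta=c_1/(2C_1)$. For $c_1p/n\le z\le1$, take $x$ to be a small constant times $nz$, which exceeds $\kappa$ by (C2). We obtain
$$P\{\mathcal T_A,\ \mathcal E(\tilde\beta)>z\}\le Ce^{-cnz},\qquad z\ge c_1p/n .$$
On $\mathcal T_A$ we also have $\mathcal E(\tilde\beta)\ge cd_A^2$, by (A.2). Integrating the tail shows that the event $\mathcal E(\tilde\beta)>c_1p/n$ contributes at most $Cn^{-1}e^{-c(p+nd_A^2)}$ to the expectation in (i). The complementary event can meet $\mathcal T_A$ only if $nd_A^2\le Cp$. By Lemma 5(i), it then contributes at most $C(p/n)e^{-cp}$. This proves (i).

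(ii) By (A.1), $P(\varpi<1)\le Ce^{-cn}$ on $\Theta_D$. By (A.4) for the line through $\theta$,
$$F_\theta\le\frac p{n-p}+\frac{\eta p}{2n}$$
with probability $1-Ce^{-cp}$. Since $N=e^{o(p)}$, (A.3) holds with $x=\eta_0p$ for all the subspaces $L=L_A+\mathbb R\theta$ at once, with probability $1-Ce^{-cp}$.

Suppose that these events and $\mathcal G$ occur, and take $A={\rm supp}(\tilde\beta)$. For small $\eta_0$, (A.2) and (A.3) give $\tilde\beta^TU>0$ and
$$\big\|\Delta\tilde\beta/\|\tilde\beta\|-\hat\beta^L\big\|^2\le C\eta_0p/n .$$
By (A.5), $F_{\tilde\beta}\le F_L+C\eta_0p/n\le F_\theta+C\eta_0p/n$. So $\mathcal T$ occurs if $\eta_0$ is small enough. □

**Proof of Lemma 4:** Write $\tilde O$ for a bound that holds up to a power of $\log n$, outside an event of negligible probability. Each of $\hat\Sigma-I$, $\hat\theta-\theta$ and $\bar x-\mu$ is $\tilde O(n^{-1/2})$.

Define $\Xi^*$ as $\Xi$, with $\Delta^2$ and $M^2/n$ in place of $\hat\Delta^2$ and $\bar x^TS^{-1}\bar x$. Then $\Xi=\Xi^*+\tilde O(n^{-1/2})$. With $\varpi^*=e^{-\Xi^*\log^2n}$, we have, up to a negligible term,
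$$\varpi=\varpi^*\{1+\tilde O(n^{-1/2})\}. \tag{A.6}$$
This proves the first assertion.

Fix $A$. If $d_A\ge n^{-0.4}$, then $\lambda_A$ is negligible outside an event of negligible probability, because $p\to\infty$. The term for $A$ in the claimed bound is also negligible. So assume $d_A<n^{-0.4}$.

Let $P_A$ and $\Pi$ be the orthogonal projections onto $L_A^\perp$ and $\theta^\perp$. Put
$$\xi=\sqrt n\,\Pi\hat\theta-\frac{\Delta\,\Pi S\theta}{\sqrt{\theta^TS\theta}},\qquad z=P_A(\sqrt n\,\theta+\xi),\qquad \hat z=\sqrt n(\hat\beta-\hat\beta^A).$$
Then $\xi\sim N(0,(4+\Delta^2)\Pi)$ exactly, $\sqrt n\,\Pi\hat\beta=\xi+\tilde O(n^{-1/2})$, and $z=\tilde O(n^{0.1})$.

We have $\hat z=\sqrt n\hat P_A\hat\beta$, where $\hat P_A$ is the $\hat\Sigma$-orthogonal projection with kernel $L_A$. Since $\hat P_A=\hat P_AP_A$, $\hat P_A-P_A=\tilde O(n^{-1/2})$ and $\|P_A\theta\|<n^{-0.4}$, it follows that $\hat z=z+\tilde O(n^{-0.4})$. Therefore
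$$\lambda_A=\lambda(z)\{1+\tilde O(n^{-0.4})\},\qquad \lambda(z)=(1+\|z\|^2/p)^{-\sqrt p}.$$

The segment from $\hat\beta$ to $\check\beta^A$ lies within $\tilde O(n^{-0.4})$ of $\theta$. On it, Taylor's formula gives $\nabla\mathcal E(\beta)=\sigma\Pi\beta+\tilde O(n^{-0.8})$, where $\sigma=\Phi'(\Delta/2)/(2\Delta)$. Integrating along the segment and using $\lambda_A\|\hat z\|^2\le2p$, we get
$$\mathcal E(\hat\beta)-\mathcal E(\check\beta^A)\ge\frac\sigma n\lambda_A\{\xi^Tz-p-\tilde O(n^{-0.2})\}.$$
Since $\xi^Tz=\tilde O(n^{0.1})$, (A.6) now gives, up to a negligible term,
$$E\big[\varpi\{\mathcal E(\hat\beta)-\mathcal E(\check\beta^A)\}\big]\ge\frac{\sigma\varpi^*}nE\{\lambda(z)(\xi^Tz-p-2)\}.$$

Gaussian integration by parts (Stein, 1981) yields
$$E\{\lambda(z)\xi^Tz\}\ge(4+\Delta^2)(p-\kappa-1-2\sqrt p)\,E\lambda(z)\ge3p\,E\lambda(z).$$
By Jensen's inequality, $E\lambda(z)\ge(C+nd_A^2/p)^{-\sqrt p}$. Averaging over $A$ completes the proof. □

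### A.2. The correction of the midpoint

Here the parameter is arbitrary. Define
$$V=\sqrt{\tfrac n{n+1}}(X-\bar x),\qquad T=\frac{n\bar x+X}{n+1},\qquad W=S+UU^T+VV^T,$$
and $(u,v,t)=W^{-1/2}(U,V,T)$. Let $\Gamma$ be the $2\times2$ Gram matrix of $(u,v)$, and let $\tau^2=1+\|t\|^2$. Put
$$a=\sqrt{\tfrac{n+1}{n+2}},\qquad b=\tfrac1{\sqrt{n+2}},\qquad s=2ab,\qquad z_\pm=au\pm bv,\qquad r_\pm=\|z_\pm\|^2 .$$
Then $2/n\le s^2\le4/n$ and $r_+-r_-=2s\,u^Tv$. Since $U^TS^{-1}V=u^Tv/\det(I-\Gamma)$, we have $\phi^F={\rm sign}(r_+-r_-)$.

Given $Y$, the statistics $U,V,S,T$ are independent. The means of $U$ and $V$ are $a\vartheta$ and $Yb\vartheta$, where $\vartheta=\sqrt n\,\theta/(2a)$. When $\theta=0$, the pair $(u,v)$ is independent of $(W,T)$, and its law $P_0$ has density proportional to $\det(I-uu^T-vv^T)^{(n-p-3)/2}$. In general, therefore, its law given $(Y,W,T)$ is proportional to
$$\exp(\zeta^Tz_Y)\,dP_0,\qquad \zeta=W^{1/2}\Sigma^{-1}\vartheta. \tag{A.7}$$
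We write $E_0$ for expectation under $P_0$ with $(W,T)$ held fixed.

Define $w$ by $av-bu=(I-z_+z_+^T)^{1/2}w$, and let $w_1$ be its component along $z_+$. Then $\det(I-\Gamma)=(1-r_+)(1-\|w\|^2)$. Hence, under $P_0$:

- $r_+$ has the Beta$(p/2,(n-p)/2)$ density $f$, with mean $\rho=p/n$;
- $w$ is independent of $z_+$ and is distributed as $p$ coordinates of a uniform unit vector in $\mathbb R^{n-1}$.

Both $r_+$ and $\|w\|^2$ are asymptotically normal, with standard deviations of order $\sqrt p/n$. Substitution in $1+Q=(1-\|v\|^2)/\det(I-\Gamma)$ gives
$$\frac{1+Q}{a^2}=\frac{1+J}{1-r_+},\qquad J=\frac{\{\sqrt{r_+}\,w_1-(b/a)\sqrt{1-r_+}\}^2}{1-\|w\|^2}. \tag{A.8}$$

Let $k(r)=n^{-1/(1-r)}$, so that $k(r)\le\min(1/n,1-r)$. Define
$$\Lambda=n^{-16(1+Q)/a^2}=k(r_+)^{16(1+J)},\qquad G=\Lambda\,\frac{U^T(S+UU^T)^{-1}\bar x}{1+\bar x^T(S+UU^T)^{-1}\bar x}.$$
The statistic $G$ depends only on the training sample. It is also a function of $(u,v,t)$, because standardization by $W$ turns $S+UU^T$ into $I-vv^T$ and $\bar x$ into $t-v/\sqrt{n(n+1)}$. Independence of $Y$ from the training sample and the Cauchy–Schwarz inequality give
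$$E(YG)=0,\qquad |G|\le2k(r_+)^{16}/\tau. \tag{A.9}$$

Let $\bar G=E_0(G\mid\Gamma)$. We show that adding $G-\bar G$ to Fisher's rule would lower the error. We then reproduce this effect with a rule that takes values in $[-1,1]$.

**Lemma 6.** $-\phi^F\bar G\ge n^{-4}\Lambda|r_+-r_-|^3/\tau^2$.

**Proof of Lemma 6:** Put $m=\|v\|/\sqrt{n(n+1)}$ and $y=t^Tv/\|v\|$. Given $\Gamma$, the density $\omega$ of $y$ is proportional to $(\|t\|^2-y^2)_+^{(p-3)/2}$. Averaging first over the part of $u$ orthogonal to $v$ gives
$$\bar G=\Lambda\frac{u^Tv}{\|v\|}\int\frac{y-m}{K(y)}\,\omega(y)\,dy,\qquad K(y)=(1-\|v\|^2)(\tau^2-y^2)+(y-m)^2 .$$

Pair the points $m+j$ and $m-j$, for $j>0$. If $m+j<\|t\|$, let
$$\chi=\frac{\|t\|^2-(m+j)^2}{\|t\|^2-(m-j)^2}\le1-\frac{4mj}{\tau^2}.$$
Then $K(m+j)\ge\chi K(m-j)$ and $\omega(m+j)=\chi^{(p-3)/2}\omega(m-j)$. For $p\ge7$, this gives
$$\frac{\omega(m+j)}{K(m+j)}\le\Big(1-\frac{4mj}{\tau^2}\Big)\frac{\omega(m-j)}{K(m-j)} .$$
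The inequality also holds when $m+j\ge\|t\|$, with the left side read as zero, because $4mj\le\tau^2$ wherever $\omega(m-j)>0$.

Since $K\le3\tau^2$ and $m^2\le1/p$, the integral is at most
$$-\frac{4m}{3\tau^4}\int(m-y)_+^2\,\omega(y)\,dy\le-\frac{2m}{3\tau^4}\Big(m^2+\frac{\|t\|^2}p\Big)\le-\frac{2m^3}{3\tau^2}.$$
The lemma follows from $\|v\|\ge|u^Tv|\ge|r_+-r_-|$. □

Let $\alpha$ be the angle between $z_+$ and $z_-$, so that
$$\sin^2\alpha=\frac{s^2\det\Gamma}{r_+r_-}=\frac{s^2(\|w\|^2-w_1^2)}{r_-}. \tag{A.10}$$
The next lemma adapts the method of canonical paths (Diaconis and Stroock, 1991).

**Lemma 7.** *Fix $\Gamma$, and let $g$ be bounded with mean zero on the sphere of radius $\sqrt{r_+}$. There is a function $\tilde g(z_+,z_-)$ such that*
$$|\tilde g|\le\frac{6\sup|g|}{\sin\alpha},\qquad E_0(\tilde g\mid z_+,\Gamma)=g(z_+),\qquad E_0(\tilde g\mid z_-,\Gamma)=0 .$$

**Proof of Lemma 7:** Rescale both vectors to unit length, and let $m=\lceil\pi/(2\sin\alpha)\rceil\le3/\sin\alpha$. Let $\chi$ be distributed as the angle between two independent uniform unit vectors. Let $(e_1,e_2,e_3)$ be an independent uniform orthonormal frame. Put $\varsigma=\cos\alpha/\cos\{\chi/(2m)\}$, which lies in $[-1,1]$, and
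$$\xi_l=\cos(l\chi/m)e_1+\sin(l\chi/m)e_2,\qquad \xi_j'=\varsigma\,\xi_{j-1/2}+\sqrt{1-\varsigma^2}\,e_3 .$$
Both $(\xi_{j-1},\xi_j')$ and $(\xi_j,\xi_j')$ have the law of $(z_+,z_-)$, and $\xi_0$ is independent of $\xi_m$. Define
$$\tilde g(z,z')=\sum_{j=1}^m\Big[E\{g(\xi_0)\mid\xi_{j-1}=z,\xi_j'=z'\}-E\{g(\xi_0)\mid\xi_j=z,\xi_j'=z'\}\Big].$$
Given $z'$, each bracket has mean zero. Given $z$, the means telescope to $g(z)-E\{g(\xi_0)\mid\xi_m=z\}=g(z)$. The bound is immediate. Including $(\Gamma,t)$ among the conditioning variables makes the construction jointly measurable. □

Let $h_r$ be the density of $r_-$ on the event $\{\sin\alpha>1/n\}$, given $r_+=r$, under $P_0$.

**Lemma 8.** *The function $h_r$ is log-concave and has integral at least $1/2$. Moreover, $h_r(r)\ge f(r)/n^3$ for all $r$, and $h_r(r)\ge k(r)^5$ for $r\ge\rho$.*

**Proof of Lemma 8:** The matrix $\Gamma$ has the log-concave density
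$$\frac{(\det\Gamma)^{(p-3)/2}\det(I-\Gamma)^{(n-p-3)/2}}{B_2(p/2,(n-p)/2)},$$
where $B_2$ is the bivariate beta function. The variables $r_+$, $r_-$ and $z_+^Tz_-$ are linear in $\Gamma$. The event is the open convex set $(z_+^Tz_-)^2<(1-n^{-2})r_+r_-$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $h_r$ is log-concave. By (A.10), its integral is at least $P_0(\|w\|^2-w_1^2\ge1/n)$, which tends to one.

The equality $r_+=r_-=r$ means that $\Gamma={\rm diag}(\gamma_1,\gamma_2)$ with $a^2\gamma_1+b^2\gamma_2=r$. The gamma function formula for $B_2$ gives $B_2(p/2,(n-p)/2)\le nB(p/2,(n-p)/2)^2$. The map $\Gamma\mapsto(r_+,r_-,\Gamma_{22})$ has Jacobian $4a^3b\le1$. Hence
$$f(r)h_r(r)\ge\frac1n\int\frac{f(\gamma_1)f(\gamma_2)\,I(s\sqrt{\gamma_1\gamma_2}>r/n)}{\sqrt{\gamma_1(1-\gamma_1)\gamma_2(1-\gamma_2)}}\,d\gamma_2 .$$
On the interval $|\gamma_2-r|\le r(1-r)/n$, the integrand is at least $e^{-1}f(r)^2/\{r(1-r)\}$. This proves the first bound.

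If $\rho\le r\le1-2/n$, then $\gamma_1\ge r(1-1/p)$ and $1-\gamma_1\ge1-r-1/n$. So $f(\gamma_1)\ge cf(r)e^{-1/(1-r)}$. Integrating over $\gamma_2\ge\rho$, where the indicator equals one, gives $h_r(r)\ge ck(r)/n$.

If $r>1-2/n$, then $f(r)\ge c(1-r)^{n/2}\ge ck(r)$, since $(\log y)/y$ decreases for $y\ge n/2$. The first bound gives $h_r(r)\ge ck(r)/n^3$. In both cases $h_r(r)\ge k(r)^5$. □

**Proof of Lemma 1:** *Step 1: the rule.* Let $\varepsilon\le1/4$ be chosen below, and put $\varrho(r)=\varepsilon k(r)^{16}/\tau$. Define $\delta(r)$ so that the band
$$\mathcal B=\{\sin\alpha>1/n,\ |r_+-r_-|\le\delta(r_+)\}$$
satisfies $P_0(\mathcal B\mid r_+=r)=\varrho(r)$. Both tail integrals of $h_r$ are log-concave and at most one. So each decreases by at least the factor $e^{-\delta h_r(r)}$ over a distance $\delta$ from $r$. This gives $\varrho(r)\ge\{1-e^{-\delta(r)h_r(r)}\}/2$, and hence
$$\delta(r)\le4\varrho(r)/h_r(r). \tag{A.11}$$

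The function $g(z)=E_0(G-\bar G\mid z_+=z)$ has mean zero on each sphere, and $|g|\le4k(r_+)^{16}/\tau$ by (A.9). Take $\tilde g$ from Lemma 7, and put
$$\varepsilon'=\frac{\varepsilon}{24n},\qquad \Psi_+=\frac{\varepsilon' I(\mathcal B)\,\tilde g}{\varrho(r_+)} .$$
Then $|\Psi_+|\le I(\mathcal B)$, $E_0(\Psi_+\mid z_+)=\varepsilon'g(z_+)$ and $E_0(\Psi_+\mid z_-)=0$.

The reflection $\iota:u\mapsto-u$ preserves $P_0$, sends $z_\pm$ to $-z_\mp$, and changes the signs of $\phi^F$, $G$ and $\bar G$. Put $\Psi_-=-\Psi_+\circ\iota$ and
$$\phi^S=\phi^F+\tfrac12\big[\Psi_++\Psi_--\phi^F\{I(\mathcal B)+I(\iota\mathcal B)\}\big]. \tag{A.12}$$
This is the average of two functions with values in $[-1,1]$, so it is a rule.

*Step 2: an exact formula for the gain.* By (A.7), expectations given $(Y,W,T,z_Y)$ can be computed under $P_0$. Therefore, by (A.9) and Lemma 6,
$$E\{Y(\Psi_++\Psi_-)\}=\varepsilon'E\{Y(G-\bar G)\}=\varepsilon'E(Y\phi^F|\bar G|).$$

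Let $1+H(r)$ be the average of $\exp(\zeta^Tz)$ over $\|z\|^2=r$. Then $H$ is a power series in $r$ with nonnegative coefficients and first term $\|\zeta\|^2r/(2p)$. In particular, it is increasing and convex. Write $\partial H=|H(r_+)-H(r_-)|$. Averaging (A.7) over rotations and over $\iota$ gives
$$R(\phi^F)-R(\phi^S)=\frac18E\left[\frac{\varepsilon'E_0(|\bar G|\,\partial H)-2E_0\{I(\mathcal B)\,\partial H\}}{1+E_0H(r_+)}\right]. \tag{A.13}$$
We compare both terms of the numerator with
$$\mathcal I=\int_\rho^1k(r)^{17}H(r)f(r)\,dr .$$

*Step 3: the positive term.* The event $\{0\le w_1\le n^{-1/4},\ \|w\|^2\le\rho-1/n\}$ is independent of $r_+$ and has probability tending to $1/4$. On this event $J\le1/16$, so $\Lambda\ge k(r_+)^{17}$. Also $z_-=\sqrt{1-s^2}\,z_+-s(av-bu)$, which gives
$$r_+-r_-\ge s^2(r_+-\|w\|^2)\ge n^{-2}\quad\text{when }r_+\ge\rho .$$
Convexity then gives $\partial H\ge(r_+-r_-)H(r_+)$. By Lemma 6,
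$$E_0(|\bar G|\,\partial H)\ge n^{-13}\mathcal I/\tau^2. \tag{A.14}$$

*Step 4: the negative term.* First let $r_+=r\ge\rho$, and put $r'=r+(1-r)/n$. By (A.11) and Lemma 8,
$$\delta(r)\le4\varepsilon k(r)^{11}/\tau\le(1-r)/(2n).$$
On $\mathcal B$, convexity gives $\partial H\le2n\delta(r)H(r')/(1-r)$. So these values of $r$ contribute to $E_0\{I(\mathcal B)\partial H\}$ at most
$$\frac{8\varepsilon^2}{\tau^2}\int_\rho^1k(r)^{25}H(r')f(r)\,dr\le\frac{C\varepsilon^2\mathcal I}{\tau^2}.$$
Here we used $k(r)=k(r')^{1-1/n}$ and $f(r)\le2f(r')$.

Now let $r_+<\rho$. Then both $r_\pm$ are at most $r_1=(\sqrt\rho+2/\sqrt n)^2$. By (A.11) and Lemma 8, $\varrho\,\delta f\le4n^3\varepsilon^2/\tau^2$. So the contribution is at most $4n^3\varepsilon^2H'(r_1)/\tau^2$.

The point $r_1+1/n$ exceeds $\rho$ by a bounded number of standard deviations of $r_+$. Hence $f$ has mass at least $c$ on $[r_1+1/n,(1+\rho_0)/2]$. On this interval $H\ge H'(r_1)/n$ and $k\ge n^{-C}$, so $H'(r_1)\le n^C\mathcal I$. Altogether,
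$$E_0\{I(\mathcal B)\,\partial H\}\le n^C\varepsilon^2\mathcal I/\tau^2. \tag{A.15}$$

*Step 5: the size of the gain.* Take $\varepsilon=n^{-C'}$ with a sufficiently large constant $C'$. By (A.14) and (A.15), the numerator in (A.13) is at least $n^{-C}\mathcal I/\tau^2$. Given $(Y,W,T)$, the density of $r_Y$ is proportional to $(1+H)f$. Thus
$$R(\phi^F)-R(\phi^S)\ge n^{-C}E\left[\frac{k(r_Y)^{17}}{\tau^2}\,\frac{H(r_Y)}{1+H(r_Y)}\,I(r_Y\ge\rho)\right].$$

Since $H$ increases, $P(r_Y\ge\rho)\ge\int_\rho^1f$, which tends to $1/2$. By (A.1) and $W\succeq S$, the following hold with probability tending to one, uniformly in the parameter:
$$\|\zeta\|^2\ge n\Delta^2,\qquad Q\le C(1+\Delta^2),\qquad \tau^2\le C(1+\Delta^2+M^2).$$
On the intersection of these events, $H(r_Y)\ge\Delta^2/2$. Also $k(r_Y)\ge n^{-C(1+\Delta^2)}$, by (A.8) and its reflection under $\iota$. The remaining powers of $1+\Delta^2$ are absorbed by enlarging $C$. □

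**Proof of Lemma 2:** On $\Theta_{4D}$, the margin of Lemma 1 is at least $n^{-C}$, so the claim holds there.

The event $\varpi>0$ requires $1/(11D^2)\le\hat\Delta^2\le11D^2$ and $\bar x^TS^{-1}\bar x\le en^{2D}$. By (A.1), its probability is at most $Ce^{-cn(1+\Delta^2)}$ if $\Delta\notin[1/(4D),4D]$, and at most $Ce^{-cM}$ if $M>n^{4D}$. Combining the two bounds gives, outside $\Theta_{4D}$,
$$P(\varpi>0)\le Ce^{-cn(1+\Delta^2)}/(1+M^2)^2. \tag{A.16}$$
Since $R(\phi)-R(\phi^F)\le P(\varpi>0)$, Lemma 1 settles all remaining parameters with $\Delta\ge1/(4D)$.

For $0<\Delta<1/(4D)$, let $h(y)$ be the value of $R(\phi)-R(\phi^F)$ at $(\mu,y\theta/\Delta,\Sigma)$. Then $h(0)=0$, and $h$ is even because both rules are symmetric. Given $Y$, the data form a normal shift family in $y$ with information $(n+1)/4$. Differentiating the density twice and applying the Cauchy–Schwarz inequality gives $|h''(y)|\le n\,P_y(\varpi>0)^{1/2}$. By (A.16),
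$$h(\Delta)\le Cne^{-cn}\Delta^2/(1+M^2),$$
which is smaller than $n^{-2}$ times the margin of Lemma 1. □

### A.3. The main results

**Proof of Theorem 1:** (i) The rule $\phi=(1-\pi_n)\phi^T+\pi_n\phi^J$ is symmetric and equals $\phi^F$ when $\varpi=0$. By Lemma 2, it suffices to show that $\{R(\phi)-R(\phi^F)\}_+$ is negligible on $\Theta_{4D}$.

If $p>\log^2n$, Lemma 3(i) bounds it by $CNe^{-cp}$, which is negligible. If $p\le\log^2n$, Lemmas 3(i) and 4 give, up to a negligible term,
$$R(\phi)-R(\phi^F)\le\frac{\varpi^*}n\sum_A\left\{Ce^{-c(p+nd_A^2)}-\frac{ce^{-\sqrt p}}N\Big(C+\frac{nd_A^2}p\Big)^{-\sqrt p}\right\}.$$
The second term in braces is $\exp\{-o(p+nd_A^2)\}$, uniformly in $A$ and the parameter. So every summand is negative for large $n$. None of these bounds depends on $\tilde\beta$.

(ii) Lemma 3(ii) gives $E\{1-\varpi I(\mathcal T)\}\le C\delta_n$, which proves the probability statement. Together with Lemma 5(ii), it also gives
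$$R(\phi^T)-R(\phi_{\tilde\beta})\le E\big[\{1-\varpi I(\mathcal T)\}\mathcal E(\hat\beta)\big]\le C\delta_np/n .$$
The other components of (3.3) have total weight at most $\delta_n$. By Lemmas 1, 4 and 5(ii), those with positive weight have excess error at most $Cp/n$. □

**Proof of Corollary 1:** On $\mathcal A$, the oracle LASSO equals $\hat\Omega_{\mathcal{AA}}^{-1}\hat\theta_{\mathcal A}-\gamma\hat\Omega_{\mathcal{AA}}^{-1}g$ for some $g$ with $\|g\|_\infty\le1$. The first term is $\hat\beta^{\mathcal A}$ times $n/\{(n-2)(1+Q_{L_{\mathcal A}})\}$, a factor that is bounded away from zero in probability.

With probability tending to one, $\hat\Omega_{\mathcal{AA}}\succeq\Sigma_{\mathcal{AA}}/2$. So the second term has squared $\Sigma$-norm $O_P(q\gamma^2)$. By (A.2) and (A.3), the excess error is $O_P(q/n+q\gamma^2)=o_P(p/n)$. Hence $\delta_n\to0$, and Theorem 1 applies. □

**Proof of Theorem 2:** Let $R_\psi$ and $R_F$ be the errors of $\psi$ and $\phi^F$ given the training sample. Let $\hat R$ be the average of $\{1-y_i\psi(x_i)\}/2$ over the unused observations. Define the symmetric rule
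$$\phi=\phi^F+\varpi\,I\{\hat R\le\ell_n(\hat\Delta)-\epsilon/4\}(\psi-\phi^F).$$
On $\Theta_{4D}$, Hoeffding's inequality, (A.1) and Lemma 5(iii) give
$$|\hat R-R_\psi|\le\epsilon/8,\qquad |R_F-\ell_n(\hat\Delta)|\le\epsilon/8$$
outside an event of negligible probability. When these hold, $R_\psi\le R_F$ if the indicator is one, and $R_F\le R_\psi+\epsilon/2$ if it is zero.

The first fact and Lemma 2 show that $(1-n^{-2})\phi+n^{-2}\phi^S$ dominates $\phi^F$. Since $P(\varpi<1)\le Ce^{-cn}$ on $\Theta_D$, the second shows that its error there is at most $R(\psi)+\epsilon/2+o(1)$. □

**Proof of Proposition 1:** Keep $\mu$ and $\Sigma$ fixed, and change $\beta_p^{\rm Bayes}$ to $h/\sqrt n$. By contiguity, $\phi$ still omits the $p$th variable with probability tending to one. Omitting it reduces $\Delta^2$ by $h^2/\{n(\Sigma^{-1})_{pp}\}$. So $\liminf n\{R(\phi)-R_B\}$ is at least a fixed positive multiple of $h^2$. By Lemma 5(ii), $\limsup n\{R(\phi^F)-R_B\}$ is bounded independently of $h$. Let $h\to\infty$. □

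**Proof of Proposition 2:** An invariant rule depends only on the contrasts of the $n+1$ observations. Given $Y$, their density is proportional to
$$(\det\Sigma)^{-n/2}\exp\{-{\rm tr}(\Sigma^{-1}W)/2+\vartheta^T\Sigma^{-1}(aU+YbV)-\vartheta^T\Sigma^{-1}\vartheta/2\}.$$
Following Kiefer and Schwartz (1965), let $\Sigma^{-1}=I+\xi\xi^T$ and $\vartheta=\Sigma\xi$. Give $\xi$ the integrable density proportional to $(1+\|\xi\|^2)^{-n/2}\exp(\xi^T\Sigma\xi/2)$. Integrating out $\xi$ leaves $e^{r_Y/2}$ times a factor free of $Y$. So $\phi^F$ is the almost everywhere unique Bayes rule among invariant rules, which proves the first claim.

For a general $\phi$, average its translates over growing cubes and take a weak-star subsequential limit in $L^\infty$. The limit is translation invariant, and its error at $(\theta,\Sigma)$ is at most $\sup_\mu R(\phi)\le R(\phi^F)$. By the first claim it equals $\phi^F$. Hence $\sup_\mu R(\phi)=R(\phi^F)$. □
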